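# Reeb Graphs of Rips Complexes in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to extract a graph skeleton from unorganized data is to fill in the triangles of a proximity graph and take the Reeb graph of a function on the resulting complex. General Reeb graph algorithms read every triangle, and $n$ points can span $\Theta(n^3)$ of them. We show that this is unnecessary. Given any graph with $n$ vertices and $m\ge n/2$ edges, and any function on its vertices, a randomized algorithm computes the exact augmented Reeb graph of the clique complex, with high probability, in time $O(\min\{n^{2.372},m^{1.41}\})$. More precisely, the problem is equivalent, under randomized reductions and up to polylogarithmic factors, to deciding which edges of a graph lie in a triangle. For dense graphs it is therefore equivalent to Boolean matrix multiplication. For points in $\mathbb R^D$ and any sufficiently large constant $c$, we also compute the Reeb graph of a complex lying between the Rips complexes at scales $r$ and $cr$, in randomized time $\tilde O(Dn+n^{1+O(1/c^2)})$.

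## 1 Introduction

Many data sets are concentrated near a network of curves, and it is useful to summarize them by a graph. Ge, Safa, Belkin and Wang [11] proposed a general method for doing so. They join nearby data points, fill in every triangle of this proximity graph, and return the Reeb graph of a geodesic distance function on the resulting complex. The method needs no mesh, density estimate or coordinates.

Both its input and its output are graphs, and the output has no more arcs than the input has edges. The complex between them can be far larger than either. In this paper we ask how much it costs to pass from one graph to the other, and we identify that cost with the cost of a basic graph problem.

**Motivation.** The running time given in [11] is $O(n^2+k^3n\log n)$ for $n$ points with $k$ neighbors each. The first term pays for the proximity graph and the second for its triangles. The neighborhood radius $r$ has to be large enough to absorb the noise, so it cannot always shrink as more data arrive. With $r$ fixed, $n$ points from a fixed compact set span $\Theta(n^3)$ triangles. Even an algorithm that is linear in the size of the complex then takes cubic time. Uniform subsampling does not solve the problem, since a single triangle can decide whether the skeleton has a loop.

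**New work.** In the *all-edges triangle problem*, one is given a graph and must decide, for each edge, whether it lies in a triangle. We write $\omega<2.372$ for the exponent of matrix multiplication [2], and $\tilde O$ hides powers of $\log n$. Input graphs are assumed to have no isolated vertices. Our results are as follows.

(1) For any graph and any function on its vertices, computing the Reeb graph of the clique complex reduces to polylogarithmically many all-edges triangle problems of comparable size (Theorem 3.1). This gives running time $\min\{n^{\omega},m^{2\omega/(\omega+1)}\}\cdot n^{o(1)}$. In particular, the output of the basic algorithm of [11] can be computed from a distance matrix in time $n^{\omega+o(1)}$, for any choice of $r$ or $k$.

(2) Conversely, the all-edges triangle problem reduces to computing one augmented Reeb graph of comparable size. This holds even for Euclidean neighborhood graphs and geodesic distance functions (Theorem 4.1). The two problems thus have the same complexity at every edge density, up to polylogarithmic factors.

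(3) If the scale may be relaxed by a sufficiently large constant factor $c$, then points in $\mathbb R^D$ can be handled in time $\tilde O(Dn+n^{1+O(1/c^2)})$, without forming the proximity graph (Theorem 3.5).

The algorithms are randomized, may err with probability $O(1/n)$, and treat one scale and one function at a time. Their polylogarithmic factors are large, and we make no claim about practical speed.

**Related work.** For an explicitly listed complex with $N$ vertices, edges and triangles, Harvey, Wang and Wenger [13] compute the Reeb graph in expected time $O(N\log N)$. Parsa [17] achieves this bound deterministically. On clique complexes these algorithms take $\tilde O(n^3)$ or $\tilde O(m^{3/2})$ time in the worst case. We know of no earlier algorithm with a smaller exponent for general clique complexes.

Dey and Wang [7] justify the use of Rips complexes to approximate Reeb graphs. Several works avoid the size of these complexes by changing the space or restricting the geometry. The graph induced complex [6] is built on a subsample. Bjerkevik, Blaser and Salbu [5] compute Reeb graphs of affine functions on unions of balls. Koyama, Mémoli, Robins and Turner [16] reduce the number of triangles needed for degree-one Rips persistence of Euclidean point clouds. Our main theorem keeps the original space and makes no geometric assumption. Other problems equivalent to all-edges triangle problems are studied in [8].

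We borrow several ideas. Contracting components in Borůvka's manner, while using cancellation modulo two to find edges that leave them, comes from graph sketching [1, 14]. Alternating sampling and filtering is familiar from minimum spanning trees [15]. We also use Seidel's method for finding witnesses [19], and offline divide and conquer in the style of Eppstein [10]. Result (3) combines random Fourier features [18] with spherical hashing [4], in the spirit of high-dimensional spanners [12]. The new steps are to contract all level sets at once, and to find a useful triangle for each arc of the Reeb graph with queries that return only one triangle per edge.

## 2 Reeb Graphs

The *Reeb graph* of a continuous function $f:X\to\mathbb R$ is the quotient of $X$ that collapses each component of each level set to a point; see [9]. For us, $X$ is a simplicial complex and $f$ is linear on each simplex. Only vertices, edges and triangles affect the result. As in [11], we compute the *augmented* Reeb graph, in which the image of each vertex is marked as a node.

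The *clique complex* of a graph $H$ has a simplex for each clique. The *Rips complex* $\mathrm{Rips}_r(P)$ is the clique complex of the graph joining points of $P$ at distance at most $r$. We ignore simplices of dimension above two.

We may assume that the vertex values are distinct. Otherwise, perturb $f$ slightly to $g$, compute the Reeb graph of $g$, and contract the arcs whose ends have equal $f$-values. To justify this, let $[a,b]$ contain just one vertex value $z$ of $f$, in its interior. The sets $f^{-1}(z)$, $f^{-1}[a,b]$ and $g^{-1}[a,b]$ meet the same simplices, each in a convex set, so their components correspond. The same holds for the level sets of $f$ and $g$ at $a$, and at $b$.

**Contours and arcs.** Number the vertices of $H$ as $1,\dots,n$ by increasing value. *Gap* $i$ is the range of values between vertices $i$ and $i+1$. An edge $uv$ with $u<v$ *starts* at $u$, *ends* at $v$, and *crosses* gaps $u,\dots,v-1$. At each gap, a triangle has either zero or two crossing edges.

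Let $S$ be a set of triangles of $H$, and consider the complex $H\cup S$. At a given gap, join two crossing edges if they belong to a common triangle of $S$. We call the resulting equivalence classes *contours*. They correspond to the components of a level set in that gap.

**Lemma 2.1** *The arcs of the augmented Reeb graph of $H\cup S$ correspond to the distinct edge sets that occur as contours. The arc with edge set $\alpha$ runs from the largest starting vertex of an edge of $\alpha$ to the smallest ending vertex of an edge of $\alpha$. There are at most $m$ arcs.*

*Proof.* Let $\alpha$ be a contour at gap $w-1$. If one of its edges ends at $w$, then its level set component runs into the component containing $w$.

Suppose that none does. No triangle of $S$ on an edge $uv\in\alpha$ has third vertex $w$, since this would put $uw$ in $\alpha$. Each triangle of $S$ on $uv$ therefore has the same crossing edges at gaps $w-1$ and $w$. So $\alpha$ passes the level of $w$ without meeting $w$, and is also a contour at gap $w$. The symmetric statements hold when moving downward.

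An arc from $u$ to $v$ thus has a fixed edge set. All its edges cross gaps $u,\dots,v-1$, one starts at $u$, and one ends at $v$. This proves the first two claims. The arcs starting at $u$ are disjoint sets, each containing an edge that starts at $u$. Summing over $u$ proves the last claim. ∎

We identify an arc with its edge set, and speak of the *arcs of $S$*. A triangle *cuts* an arc $\alpha$ if exactly one of its edges is in $\alpha$. Since at most two can be, **a triangle cuts $\alpha$ exactly when it has an odd number of edges in $\alpha$.** This condition does not mention a level, which is what will let us process all levels together.

**Computation from a list of triangles.** Let $M$ be the matrix over $\mathbb F_2$ with $M_{\alpha,e}=1$ when $e\in\alpha$. It may have too many nonzero entries to write down, but it can be applied quickly.

**Lemma 2.2** *Given $H$ and $S$, in time $O((n+m+|S|)\log n)$ one can list the arcs of $S$ with their endpoints, and build a structure that multiplies a vector by $M$ or $M^{\mathsf T}$ within the same time bound.*

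*Proof.* A *link* is a pair of edges together with an interval of gaps. Each triangle $u<w<v$ of $S$ gives the link $(uv,uw)$ on $[u,w-1]$ and the link $(uv,wv)$ on $[w,v-1]$. Each edge $e$ also gives a trivial link $(e,e)$ on its first gap.

Build a balanced binary tree of intervals whose leaves are the gaps. For a node $I$, consider the edges crossing every gap of $I$, and join them by the links whose intervals contain $I$. Call the resulting classes *$I$-classes*. At a leaf these are the contours.

A link *visits* $I$ if its interval meets $I$ and does not contain the parent of $I$. Every link visits the root. A link visits at most four nodes at each depth, and if it visits a node then it visits the parent.

Create a gate for each $I$-class containing an edge of a link that visits $I$. This class is a disjoint union of parts. Each part is either a class of the parent, or a single edge that belongs to no class of the parent. The links joining different parts all visit $I$. Hence every part contains an edge of a link visiting $I$, and every part that is a parent class already has a gate. Wire the parts to the new gate.

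Working downward, let each link remember the gates of its edges at the parent. One graph search then builds the gates at $I$, in time linear in the number of visiting links. This gives the stated time and size. The arcs starting at $u$ are the gates at leaf $u$ that contain an edge starting at $u$, and the trivial links identify them.

There is exactly one path from an edge to a gate whose class contains it, and no path to any other gate. Propagating sums forward therefore applies $M$, and propagating them backward applies $M^{\mathsf T}$. Propagating minima of ending vertices forward gives the upper endpoint of each arc. ∎

## 3 Method

### 3.1 Basic algorithm

We will find $\tilde O(m)$ triangles that have the same contours as the set of all triangles, and then apply Lemma 2.2.

Let $T(n,m)\ge m$ be the running time of any algorithm for the all-edges triangle problem on graphs with at most $n$ vertices and $m$ edges. It may be randomized with bounded error, which we reduce by repetition. Put $L=\lceil\log_2 n\rceil+1$. In this section and the next, "with high probability" means with failure probability $n^{-b}$, for a constant $b$ that we may choose as large as we need.

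**Step 1: Witness queries.** For a triangle $t$ with vertices $u<w<v$, write
$$e_1(t)=uv,\qquad e_2(t)=uw,\qquad e_3(t)=wv.$$
A *witness query* specifies three edge sets $E_1,E_2,E_3$ and an index $j$. For every edge $e$, it returns one triangle $t$ with $e_j(t)=e$ and $e_i(t)\in E_i$ for all $i$, if such a triangle exists.

A query can be answered with high probability in time $\tilde O(T(3n,3m))$, as in [19]. Take three copies of the vertex set, for the roles $u,w,v$, and place each $E_i$ between the appropriate copies, respecting the order of its endpoints. The triangles of this tripartite graph are exactly the permitted ones. In the copy opposite $E_j$, retain each vertex with probability $2^{-a}$. For each bit position, solve the all-edges triangle problem using only the retained vertices of this copy whose number has that bit set.

If exactly one third vertex for $e$ was retained, the answers spell out its number, which we then check. If $e$ has any third vertex, this happens with constant probability for some $a\in\{0,\dots,L\}$. We try every $a$ a total of $O(L)$ times.

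**Step 2: Probes.** The algorithm maintains a set $S$ of triangles, a set $F$ of *postponed* edges, and a set $U$ of arcs of $S$. A triangle is *eligible* if it has an edge outside $F$. It is *live* if it is eligible and cuts an arc of $U$.

A *probe* has parameters $j\in\{1,2,3\}$ and $p,q\in(0,1]$. Let $j'<j''$ be the other two indices. The probe makes the following independent choices.

- Choose a uniformly random bit $y_\alpha$ for each $\alpha\in U$, set $y_\alpha=0$ for the other arcs, and compute the edge labels $\varphi=M^{\mathsf T}y$. A triangle is *odd* if its three labels sum to $1$.
- Choose edge sets $P$ and $Q$ by retaining each edge independently with probabilities $p$ and $q$, respectively. A triangle $t$ *survives* if $e_{j'}(t)\in P$ and $e_{j''}(t)\in Q$.

For every edge $e$, the probe returns one eligible, odd, surviving triangle with $e_j(t)=e$, if one exists. There are four odd label patterns and seven eligible patterns of membership in $F$, so 28 witness queries suffice. Since
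$$\sum_{e\in t}\varphi(e)=\sum_{\alpha\in U:\ t\text{ cuts }\alpha}y_\alpha ,$$
a live triangle is odd with probability $1/2$, and an eligible triangle that is not live is never odd.

**Step 3: Rounds.** A *round* applies Lemma 2.2 to $S$, sets $U$ to be the set of all arcs, and sets $S'=\emptyset$. It then performs $L$ *stages*, each consisting of two operations.

1. For every $j$ and all $p,q\in\{1,\frac12,\dots,2^{-L-2}\}$, run $\Theta(L^5)$ independent probes, and add the returned triangles to $S'$.
2. Remove from $U$ all arcs cut by a triangle of $S'$.

For the second operation, take a uniformly random subset of $S'$, let $x$ be the sum of its boundaries modulo two, and compute $Mx$. The entry of an arc is a fair bit if some triangle of $S'$ cuts that arc, and is zero otherwise. So $O(L)$ repetitions identify these arcs with high probability.

After the last stage, let $F'$ be the set of edges of live triangles. It is found with high probability by $O(L)$ probes with $p=q=1$ for each $j$. The round ends by adding $S'$ to $S$ and $F'$ to $F$. Until then, $S$, its arcs, and $F$ stay fixed.

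**Step 4: Phases.** A *phase* starts with $S=F=\emptyset$ and performs $2L$ rounds. It saves $S$, and passes the graph with edge set $F$ to the next phase, which starts afresh on that graph. We run $2L$ phases, beginning with $H$. Finally we apply Lemma 2.2 to $H$ and the union $S^*$ of the saved sets.

**Time complexity.** There are $O(L^{10})$ probes in total, and each returns at most $m$ triangles. All triangle sets therefore have size $\tilde O(m)$, and each use of Lemma 2.2 costs $\tilde O(m)$. The total time is $\tilde O(T(3n,3m))$.

Squaring the adjacency matrix gives $T(n,m)\le n^{\omega+o(1)}$. Alternatively, one can enumerate the triangles through vertices of degree at most $m^{(\omega-1)/(\omega+1)}$ and square the adjacency matrix of the other vertices. This gives $T(n,m)\le m^{2\omega/(\omega+1)+o(1)}$ [3].

**Theoretical guarantees.** Arcs compete for the one triangle that a probe returns on each edge, so a round may miss some of them. We will show that the triangles cutting the missed arcs occupy few edges, which can be postponed. On the other triangles, each round performs a Borůvka step in every level set.

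**Theorem 3.1** *Let $H$ be a graph with $n$ vertices, $m$ edges and no isolated vertices, and let $f$ be any real function on its vertices. With probability $1-O(1/n)$, the algorithm computes the augmented Reeb graph of $f$ on the clique complex of $H$. It runs in time $\tilde O(T(3n,3m))$, and in particular can be implemented in time*
$$\min\{n^{\omega},\,m^{2\omega/(\omega+1)}\}\cdot n^{o(1)}.$$

### 3.2 Proof of correctness

In the next three lemmas, $m$ is the number of edges in the current phase. At the start of a stage, let $d(e)\le n$ be the number of live triangles containing $e$. Define the weight of an arc $\alpha\in U$ by
$$W(\alpha)=\sum_{t\text{ live, cutting }\alpha}\ \sum_{j=1}^3\frac1{d(e_j(t))},$$
and put $\eta=1/(8L^2)$. The algorithm never computes $d$ or $W$.

**Lemma 3.2** *With high probability, a stage removes from $U$ every arc of weight at least $\eta$.*

*Proof.* Fix such an arc $\alpha$. The positive values of $d$ fall into at most $L$ dyadic ranges. So there are an index $j$ and a power of two $\Delta\le n$ for which the family
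$$\mathcal A=\{t\text{ live}:\ t\text{ cuts }\alpha,\ \ \Delta\le d(e_j(t))<2\Delta\}$$
has at least $\eta\Delta/(3L)$ members.

Group $\mathcal A$ by the edge $e_{j'}(t)$. Each group has at most $n$ members. A second dyadic decomposition gives a power of two $s_0$, and $a_0$ groups of size at least $s_0$, such that
$$a_0s_0\ge\frac{|\mathcal A|}{2L}\ge\frac{\eta\Delta}{6L^2}.$$
Put $s=\min(s_0,\Delta)$ and $a=\min(a_0,\Delta/s)$. Let $\mathcal B$ consist of $s$ triangles from each of $a$ of these groups. Then
$$\frac{\eta\Delta}{6L^2}\le|\mathcal B|=as\le\Delta .$$

Consider a probe with index $j$ and rates $p=s/(8\Delta)$ and $q=1/(8s)$. These are among the parameters that the stage uses. For $t\in\mathcal B$, let $\mathcal E_t$ be the event that

- $t$ survives and is odd,
- no other member of $\mathcal B$ survives, and
- no other live triangle $t'$ with $e_j(t')=e_j(t)$ survives.

The triangle $t$ survives with probability $pq=1/(64\Delta)$. Condition on this, and recall that two edges determine a triangle. There are three kinds of competitors.

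The other members of the group of $t$ have $e_{j''}$-edges different from that of $t$. The probability that any of them survives is at most $sq=1/8$.

A different group has a survivor only if its common edge lies in $P$. The probability that this happens for some group is at most $ap\le1/8$.

A triangle $t'\ne t$ with $e_j(t')=e_j(t)$ differs from $t$ in both remaining edges, so it survives with probability $pq$. Fewer than $2\Delta$ such triangles are live, and together they contribute at most $1/32$.

Oddness is independent of $P$ and $Q$. Therefore
$$\Pr(\mathcal E_t)\ge\frac1{64\Delta}\cdot\frac{23}{32}\cdot\frac12\ge\frac1{256\Delta}.$$
On $\mathcal E_t$ the probe must return $t$, because it is the only candidate for the edge $e_j(t)$. The events $\mathcal E_t$ are disjoint. So the probe returns a triangle cutting $\alpha$ with probability at least
$$\frac{|\mathcal B|}{256\Delta}\ge\frac{\eta}{1536L^2}=\Omega(L^{-4}).$$
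The $\Theta(L^5)$ repetitions and a union bound over the arcs complete the proof. ∎

There are only polynomially many high-probability events in the algorithm. From now on we assume that they all occur.

**Lemma 3.3** *Every round has $|F'|\le m/(4L)$.*

*Proof.* Consider one stage, and let $d'(e)$ count the live triangles on $e$ after it. Each of these triangles was live before the stage and cuts an arc that remains in $U$. By Lemma 3.2 these arcs have weight below $\eta$, and by Lemma 2.1 there are at most $m$ of them. Hence
$$\sum_{e:\,d(e)>0}\frac{d'(e)}{d(e)}
=\sum_{t\text{ still live}}\ \sum_{j=1}^3\frac1{d(e_j(t))}
\le\sum_{\alpha\text{ remaining}}W(\alpha)\le\eta m .$$
Thus $d'(e)\le d(e)/2$ for all but at most $2\eta m$ edges. An edge that is never an exception ends the round in at most $n/2^L<1$ live triangles. It follows that $|F'|\le2\eta mL=m/(4L)$. ∎

**Lemma 3.4** *At the end of a phase, $|F|\le m/2$, and no eligible triangle cuts an arc of $S$.*

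*Proof.* The size bound follows by summing Lemma 3.3 over the $2L$ rounds.

Fix a gap, and call a contour at this gap *open* if an eligible triangle cuts it. We claim that each round at least halves the number of open contours. Let $C$ be open after a round, and let $t$ be a triangle that cuts it and is still eligible. The edge of $t$ in $C$ belongs to a contour $C_1\subseteq C$ from before the round. The triangle $t$ cuts $C_1$, so $C_1$ was open.

Since $t$ has an edge outside $F\cup F'$, it was not live after the last stage. So $C_1$ had been removed from $U$, and some $t'\in S'$ cuts $C_1$. The second edge of $t'$ crossing our gap lies in another old contour $C_2$. The triangle $t'$ was eligible and cuts $C_2$, so $C_2$ was open too. Adding $t'$ merges the two contours, giving $C_1\cup C_2\subseteq C$. This proves the claim.

Initially there are at most $m<2^{2L}$ contours at the gap, so none is open at the end. Every arc is a contour at some gap, and the lemma follows. ∎

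*Proof of Theorem 3.1.* By Lemma 3.4, no edge remains after $2L$ phases. Let $t$ be a triangle of $H$, and consider the last phase whose graph contains all of its edges. At the end of that phase $t$ is eligible, so it cuts no arc. At every gap that $t$ crosses, its two crossing edges are therefore joined by a chain of triangles saved in that phase.

Thus adding any triangles of $H$ to $S^*$ changes no contour. By Lemma 2.1, the complex $H\cup S^*$ has the same augmented Reeb graph as the clique complex. The running time was bounded above. ∎

### 3.3 High-dimensional point sets

For Euclidean data we can also avoid the quadratic cost of the proximity graph, if some slack in the scale is allowed. Here we count real arithmetic, elementary functions and Gaussian sampling at unit cost.

**Theorem 3.5** *There are absolute constants $c_0$ and $C$ such that the following holds for each fixed $c\ge c_0$. Given a set $P$ of $n$ points in $\mathbb R^D$, a scale $r>0$ and a function $f:P\to\mathbb R$, with probability $1-O(1/n)$ one can compute an implicit description of a complex $K$ satisfying*
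$$\mathrm{Rips}_r(P)\subseteq K\subseteq\mathrm{Rips}_{cr}(P)$$
*in dimensions at most two, together with the exact augmented Reeb graph of $f$ on $K$, in time $\tilde O(Dn+n^{1+C/c^2})$.*

*Proof.* Scale so that $r=1$, and assume $c\ge3$. Call a pair *near* if its distance is at most $1$, and *far* if its distance exceeds $c$.

*Hashing.* Take $N=\Theta(c^4\log n)$ independent centered Gaussian vectors $g_i$ with covariance $2I/c^2$, and map $x$ to the unit vector
$$z(x)=N^{-1/2}\big(\cos\langle g_i,x\rangle,\ \sin\langle g_i,x\rangle\big)_{i\le N}.$$
Then $\mathbb E\langle z(x),z(y)\rangle=e^{-|x-y|^2/c^2}$. By Hoeffding's inequality, with probability $1-O(1/n)$ all these inner products are within $1/c^2$ of their means. Near pairs then have inner product at least $1-2/c^2$, and far pairs have inner product at most $1/2$.

Hash $x$ to the first index $i$ with $\langle\gamma_i,z(x)\rangle\ge c$, where the $\gamma_i$ are independent standard Gaussian vectors. For fixed $c$, this takes $O(\log n)$ trials with high probability. The probability that a set of points collides is the probability that all pass one trial, divided by the probability that at least one passes.

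Let $\Psi$ be the standard Gaussian upper tail. A far pair has $|z(x)+z(y)|\le\sqrt3$. Since $\Psi(t)e^{t^2/2}$ is decreasing, its collision probability is at most
$$\Psi(2c/\sqrt3)/\Psi(c)\le e^{-c^2/6}.$$

Now take at most three pairwise near points, and let $z$ be the image of one. Each other image has the form $az+b$, where $a\ge1-2/c^2$, $b\perp z$ and $|b|\le2/c$. If $\langle\gamma,z\rangle\ge c+8/c$, then $a\langle\gamma,z\rangle\ge c+4/c$. Independently of this event, $\langle\gamma,b\rangle\ge-4/c$ fails with probability at most $\Psi(2)<1/4$. The points therefore collide with probability at least $\Psi(c+8/c)/(6\Psi(c))$. Since $\Psi(t)=\Theta(e^{-t^2/2}/t)$ for $t\ge1$, this is at least an absolute constant $p_0>0$.

Concatenate $\lceil30\ln n/c^2\rceil$ independent hashes to partition $P$ into *buckets*. A far pair shares a bucket with probability at most $n^{-5}$. A near pair or triple does so with probability at least $p_0n^{-\rho}$, where $\rho=30\ln(1/p_0)/c^2$. Choose $c_0$ so that $\rho\le1$, and take $J=\Theta(n^\rho\log n)$ independent partitions. Let $K$ consist of the subsets of buckets with at most three elements. A union bound gives both inclusions.

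*The Reeb graph.* For a bucket $B$ with lowest vertex $b$, let $E_B$ consist of

- the edges $bx$ for $x\in B\setminus\{b\}$, and
- the edges $xy$ for consecutive elements $x<y$ of $B\cap B'$, where $B'$ is any bucket, including $B$.

For each edge of the second kind with $x\ne b$, include the triangle $bxy$. Let $K'\subseteq K$ be the complex on $P$ formed by these edges and triangles over all buckets. Since $\sum_{B,B'}|B\cap B'|=nJ^2$, sorting builds $K'$ in time $\tilde O(nJ^2)$.

Fix a gap, and say that a set crosses it if it has vertices on both sides. Form a graph on the crossing buckets, joining $B$ to $B'$ when $B\cap B'$ crosses. Its components correspond to the contours of $K$, because the crossing edges within a bucket lie in one contour, and every triangle lies in a bucket.

The same components describe the contours of $K'$. Indeed, in a crossing bucket $B$, the edges $by$ with $y$ above the gap are joined through the triangles on consecutive elements of $B$. Any other crossing edge $xy\in E_B$ is joined to $by$. Moreover, $E_B$ and $E_{B'}$ share a crossing edge exactly when $B\cap B'$ crosses.

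In both complexes, a contour at a gap adjacent to a vertex $v$ contains an edge at $v$ exactly when one of its buckets contains $v$. So the inclusion $K'\subseteq K$ induces an isomorphism of augmented Reeb graphs. Applying Lemma 2.2 to $K'$ gives total time $\tilde O(Dn+n^{1+2\rho})$. ∎

The partitions do not depend on $f$. One may therefore take $f$ to be the hop distance in $K$ from a base point in each component. Breadth-first search on the incidences between points and buckets computes it in time $O(nJ)$.

## 4 Hardness Results

We now show that the triangle computations in Theorem 3.1 cannot be avoided.

**Theorem 4.1** *The all-edges triangle problem on a graph with $n$ vertices and $m$ edges reduces, in time $O(n+m)$, to computing the augmented Reeb graph of a clique complex with $O(n)$ vertices and $O(n+m)$ edges. The underlying graph can be taken to be a neighborhood graph of points in a Euclidean space of dimension $O(n)$, given with its edge lengths. The function can be taken to be the shortest-path distance from a base vertex.*

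*Proof.* Given $G$, take three copies $A,B,C$ of its vertex set. Join vertices in different copies when the originals are adjacent, and call the resulting graph $X$. Order its vertices with $A$ first, then $B$, then $C$. An edge between $A$ and $C$ lies in a triangle of $X$ exactly when the corresponding edge lies in a triangle of $G$.

We claim that an arc runs from $u\in A$ to $v\in C$ exactly when $uv$ is an edge lying in no triangle. Such an edge is an arc by itself. Conversely, by Lemma 2.1, an arc $\alpha$ from $u$ to $v$ contains an edge $uv'$ with $v'\ge v$, and contains no edge ending before $v$. A triangle $uwv'$ would put $uw$ in $\alpha$, which is impossible because $w\in B$. Hence $\alpha=\{uv'\}$ and $v'=v$. The list of arcs therefore answers the triangle problem.

It remains to realize the order geometrically. Number the vertices of $X$ as $x=1,\dots,3n$. Add a base vertex $b$, and for each $x$ a new vertex $x'$ with edges $bx'$ and $x'x$. The new edges lie in no triangle, so the preceding argument is unaffected. Give $bx'$ length $1+\delta x/(3n)$ and every other edge length $1$. Give every nonadjacent pair distance $1+2\delta$.

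The Gram matrix that these distances prescribe, relative to $b$, differs entrywise by $O(\delta)$ from $(I+\mathbf 1\mathbf 1^{\mathsf T})/2$. It is positive definite when $\delta$ is a sufficiently small multiple of $1/n$, so the distances are Euclidean. The graph is their $(1+\delta)$-neighborhood graph. The shortest-path distance from $b$ to $x$ is $2+\delta x/(3n)$, which gives the required order. ∎

The all-edges triangle problem is solved by one Boolean matrix product. Conversely, a Boolean product is an all-edges triangle problem on a tripartite graph with all edges present between two of its parts. Theorems 3.1 and 4.1 therefore show that, as a function of $n$, **the augmented Reeb graph of a clique complex has the same randomized complexity exponent as Boolean matrix multiplication.** This statement uses no hardness conjecture.

**Small skeletons.** The reduction above can produce many loops. For general functions, a triangle computation remains necessary even when the skeleton has at most one.

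**Proposition 4.2** *Detecting a triangle in an $n$-vertex graph reduces, in time $O(n^2)$, to deciding whether the Reeb graph of a function on an $O(n)$-vertex clique complex is a tree or has exactly one loop.*

*Proof.* Start with the graph $X$ above. Add vertices $a_1,a_2$ to $A$ and $b_1$ to $B$, keeping the order of the three parts, and make each part a clique. Join $a_1$ to all of $B$, and join $a_2$ and $b_1$ to all of $C$. This creates no new triangle meeting all three parts.

Modulo triangle boundaries and edges within parts, any two edges between the same pair of parts are equal over $\mathbb F_2$. For example, $ab$ is equivalent to $a_1b$, which is equivalent to $a_1b'$ for every $b'\in B$. A cycle uses the three kinds of cross edges with equal parity, and cycles within parts bound. So the first homology has dimension at most one, and it vanishes if $G$ has a triangle. The number of independent loops in a Reeb graph is at most this dimension [9, Section VI.4].

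If $G$ has no triangle, then the edges between $A$ and $C$ form a contour at the gap between $A$ and $B$. Removing the corresponding level set component leaves the complex connected through $B$. Its arc therefore lies on a loop. ∎

**Varying the scale.** Our algorithm computes the skeleton at one scale. We leave open whether a compact description of the Reeb graphs of a fixed function at all scales of a Rips filtration can be computed in time $O(n^{3-\varepsilon})$ for some $\varepsilon>0$.
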